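# The Cost of Exact Erosion in (sub-)Riemannian PDE-G-CNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear units of PDE-based group equivariant convolutional neural networks (PDE-G-CNNs) are erosions and dilations whose kernel is a power of a left-invariant distance. Since the exact operation is expensive, implementations use approximative kernels, whose error does not tend to zero.

In this paper we determine what the exact operation costs when it is built from shifts, added constants and pointwise minima. On the space of planar positions and orientations, accuracy $\varepsilon$ is attained with $\exp(C\sqrt{\log(1/\varepsilon)})$ operations per point, which is less than every power of $1/\varepsilon$. This is optimal up to the constant $C$. The constant does not depend on the spatial anisotropy, and the sub-Riemannian case is included.

The upper bound also holds for left-invariant Riemannian metrics on every connected Lie group, and for dilation by a disc. In contrast, every cascade of sampled kernels needs at least a multiple of $\varepsilon^{-1/2}$ operations.

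**Keywords:** Morphological convolutions, Geometric deep learning, Hamilton–Jacobi equations, sub-Riemannian geometry, Structuring element decomposition, Parametric shortest paths

## 1 Introduction

A network that segments images should commute with rotations and translations of its input. The PDE-G-CNNs of Smets, Portegies, Bekkers and Duits [1] achieve this by lifting the image to the space $\mathbb M_2$ of positions and orientations, and solving left-invariant evolution equations there. Their nonlinear parts are erosion and dilation. Both are morphological convolutions with the kernel

$$k_t=\frac t\beta\Big(\frac dt\Big)^\beta,\qquad \frac1\alpha+\frac1\beta=1. \tag{1}$$

Here $\alpha>1$, and $d$ is a Riemannian or sub-Riemannian distance with three trainable parameters $w_1,w_2,w_3$.

In practice $d$ is replaced by a closed formula. Bellaard, Bon, Pai, Smets and Duits [2] analysed this replacement. They showed that their half-angle kernel is within a factor $\zeta^{\beta}$ of (1), where $\zeta=w_2/w_1$ is the spatial anisotropy, and that it does deteriorate for large $\zeta$. They also proposed formulas for that regime. Later work gives an approximation in three dimensions [3] and a sharper local estimate for the logarithmic approximation [4]. None of these formulas can be refined to a prescribed accuracy.

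Knowing $d$ does not remove the difficulty. The sub-Riemannian minimizers on $\mathbb M_2$ were determined by Sachkov [5], and $d$ can be tabulated by fast marching [6]. The convolution must still be evaluated at every point, with a number of kernel samples that grows like a power of $1/\varepsilon$. We therefore ask about the operator itself: *how many equivariant operations does it take to erode to accuracy $\varepsilon$?*

In the plane this is the classical problem of decomposing a structuring element [7]. Decompositions into line segments [8] or chords [9] have a cost that is a power of $1/\varepsilon$. As far as we know, the same is true of all earlier decompositions, even for a parabola or a disc. For the Euclidean quadratic kernel there are linear-time grid algorithms [10], but they rely on data-dependent branching and on a separability that (1) lacks on $\mathbb M_2$.

We show that the answer is

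$$\exp\Big(\Theta\big(\sqrt{\log(1/\varepsilon)}\big)\Big),$$

uniformly in $\zeta\in[1,\infty]$. The saving comes from using many channels. A minimum over channels can select a binary digit of the slope of the input, and the convexity of the kernel makes a wrong digit too expensive to be selected. The exact kernel is then assembled from these digits.

The closest earlier ideas come from parametric shortest paths. Gusfield [11] proved that the shortest path cost in a graph of size $n$ with affine edge weights has $n^{O(\log n)}$ linear pieces. Carstensen [12] showed that this is attained; see also Mulmuley and Shah [13] and Gajjar and Radhakrishnan [14]. Our lower bound adapts Gusfield's argument, together with the linear bound for series-parallel graphs [15]. The three-block recursion in Lemma 1 is modelled on [12–14]. Those constructions produce many pieces, whereas we must produce a prescribed function, on a noncommutative group. Our reduction to one-dimensional factors is related to the kick factorization of symplectic maps [16].

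### 1.1 Contributions

- Theorem 1 gives matching upper and lower bounds for exact erosion on $\mathbb M_2$, independent of the spatial anisotropy. It also shows that series-parallel schemes cannot do better than $\varepsilon^{-1/2}$.
- Theorem 2 extends the upper bound to left-invariant Riemannian metrics on all connected Lie groups.
- Corollary 1 gives a scheme on a Cartesian grid of spacing $h$, with error $h^{1-o(1)}$ and $h^{-o(1)}$ operations per grid point, for every anisotropy.
- Corollary 2 determines the cost of decomposing a disc.

### 1.2 Outline

Section 2 fixes notation and Section 3 defines the networks. Section 4 decomposes three increasingly general kernels. Section 5 states and proves the main theorem, with one geometric lemma deferred to Appendix A. Section 6 concludes.

## 2 Preliminaries

**Positions and orientations.** We identify $\mathbb M_2$ with $SE(2)$, with coordinates $(x,y,\theta)$. The identity of a group is written $\mathbf p_0$. The left-invariant fields

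$$\mathcal A_1=\cos\theta\,\partial_x+\sin\theta\,\partial_y,\quad \mathcal A_2=-\sin\theta\,\partial_x+\cos\theta\,\partial_y,\quad \mathcal A_3=\partial_\theta$$

satisfy $[\mathcal A_3,\mathcal A_1]=\mathcal A_2$, $[\mathcal A_3,\mathcal A_2]=-\mathcal A_1$ and $[\mathcal A_1,\mathcal A_2]=0$.

**Distances.** Let $w_1,w_3\in(0,\infty)$ and $w_2\in[w_1,\infty]$. Declaring the fields $\mathcal A_i/w_i$ orthonormal defines a left-invariant distance $d$. For $w_2=\infty$ the second field is omitted, which is the sub-Riemannian case. We write $d(g)=d(\mathbf p_0,g)$. In all cases any two points are joined by a minimizing geodesic that solves Hamilton's equations [17].

**Erosion and dilation.** The erosion of $U$, which solves $\partial_tW=-\frac1\alpha\|\nabla W\|^\alpha$ (see [2, Prop. 1]), is

$$(k_t\mathbin\square U)(\mathbf p)=\inf_g\,\{U(\mathbf pg)+k_t(g)\}.$$

Dilation is $-(k_t\mathbin\square-U)$, so we only treat erosion. We take $U$ to be $1$-Lipschitz with respect to $d$. Other Lipschitz constants $L$ are covered by $k_t\mathbin\square(LU)=L\,(k_{tL^{\alpha-1}}\mathbin\square U)$.

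**Conventions.** Throughout, $M$ is a sufficiently large integer and

$$\epsilon:=e^{-M^2}.$$

We aim for errors that are a fixed power of $\epsilon$, at cost $e^{O(M)}$. For vectors, $|\cdot|$ is the maximum norm. All holomorphic functions are real on real arguments.

## 3 Erosion by Networks

**Definition 1 (Network).** A *network* on a group $G$ is a finite directed acyclic graph with a source and a sink, whose edges carry labels $(g,c)\in G\times\mathbb R$. Multiple edges are allowed. Its *size* is its number of edges. A *path* $\pi$ runs from source to sink. Its label $(g(\pi),c(\pi))$ consists of the ordered product of its shifts and the sum of its costs. The network computes

$$(\mathcal NU)(\mathbf p)=\min_\pi\,\{U(\mathbf p\,g(\pi))+c(\pi)\}.$$

The vertices are channels. Put $U_{\rm sink}=U$, and let

$$U_v(\mathbf p)=\min\{U_{v'}(\mathbf pg)+c\ :\ v\to v'\text{ is an edge with label }(g,c)\}. \tag{2}$$

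Then $\mathcal NU=U_{\rm source}$. Each edge costs one shift, one addition and one comparison per point. The shifts are the convections of a PDE-G-CNN, and every network is exactly $G$-equivariant.

Networks can be joined in series or in parallel, and their sizes then add. Those obtained in this way from single edges are called *series-parallel*. Erosion by a sampled kernel is of this kind, and so is every cascade of such erosions.

**Definition 2 (Accuracy).** A network is *$\varepsilon$-accurate* for $k_t$ if $|\mathcal NU-k_t\mathbin\square U|\le\varepsilon t$ everywhere, for every $1$-Lipschitz $U$.

Replacing $d$ and $U$ by $d/t$ and $U/t$ reduces everything to $t=1$.

**Proposition 1 (Criterion for accuracy).** *A network is $\varepsilon$-accurate for $k_1$ if:*

- *every path satisfies $c(\pi)\ge k_1(g(\pi))-\varepsilon$;*
- *for every $g$ with $d(g)\le1$, some path satisfies $d(g,g(\pi))+c(\pi)\le k_1(g)+\varepsilon$.*

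*Proof.* The first condition gives $\mathcal NU\ge k_1\mathbin\square U-\varepsilon$. If $d(g)>1$, move $g$ back along a minimizing geodesic until $d(g)=1$. This lowers $k_1(g)$ by at least the distance moved, and raises $U(\mathbf pg)$ by at most that distance. So the infimum can be restricted to $d(g)\le1$, and the second condition gives the opposite inequality. ∎

The first condition is the demanding one. It concerns all paths, including the many that the construction does not intend to use.

## 4 Kernel Decompositions

We begin with $G=\mathbb R$. To a path with label $(x,c)$ we attach its *line* and its *loss*,

$$\ell_\pi(\lambda)=2\lambda x-c,\qquad q_\pi(\lambda)=\lambda^2-\ell_\pi(\lambda).$$

The label $(z,z^2)$ has loss $(\lambda-z)^2$. *Weighting* a network by $\omega$ multiplies all its labels by $\omega$. If networks with weights summing to one are put in series, the loss of a path is the weighted mean of the original losses of its parts. An extra edge $(0,c)$ adds $c$ to the loss.

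### 4.1 The Parabola

**Lemma 1 (Parabola with prescribed digits).** *Let $b\ge2$ be an integer and $\delta_l=(512b)^{-l}$. Given nonempty sets $J_1,\dots,J_m\subseteq\{0,\dots,b-1\}$, put*

$$\mathcal C_l=\{j_1\delta_1+\dots+j_l\delta_l:\ j_i\in J_i\}\subset\delta_l\mathbb Z,\qquad \mathcal C_0=\{0\}.$$

*There is a network of size at most $2\cdot4^mb^2$ such that:*

1. *for every $z\in\mathcal C_m$, some path has label $(z,z^2)$;*
2. *every path has $|x|\le1/100$, $c\le1/100$, and $q_\pi\ge0$ on $\mathbb R$;*
3. *if $0\le l\le m$ and $q_\pi(\lambda)<\delta_l^2/50$, then $\operatorname{dist}(\lambda,\mathcal C_l)<\delta_l/4$.*

*Proof.* We construct blocks $Q_l[u]$ with entries and exits numbered $0,\dots,b-1$. Here $u$ is any function of these numbers with $|u|\le\delta_l/100$. The blocks will have two properties.

- (A) For each $a$ and each $z\in\mathcal C_l$, some path from entry $a$ to exit $a$ has loss $(\lambda-z-u(a))^2$.
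- (B) For each path from entry $a$ to exit $a'$ and each $\lambda$, either $q(\lambda)\ge\delta_l^2/25$, or $a'=a$ and $q(\lambda)=(\lambda-z-u(a))^2$ for some $z\in\mathcal C_l$.

The block $Q_0[u]$ consists of the edges $a\to a$ with labels $(u(a),u(a)^2)$.

To construct $Q_{l+1}[u]$, write $\delta=\delta_{l+1}$ and set

$$v(a)=2u(a)-2a\delta\quad(0\le a<b),\qquad \tilde v(n)=2n\delta\quad(0\le n<2b).$$

Both are bounded by $4b\delta\le\delta_l/100$. The new block has three parts. The first and third are copies of $Q_l[v]$ with weight $1/4$. The middle part is the disjoint union of $Q_l[\tilde v]$ and $Q_l[\tilde v(b+\cdot)]$, with weight $1/2$ and with entries and exits numbered $0,\dots,2b-1$.

Whenever $n-a\in J_{l+1}$, join exit $a$ of the first part to entry $n$ of the middle part. Also join exit $n$ of the middle part to entry $a$ of the third part. Both links get the label

$$\big(0,\ -\tfrac18(v(a)-\tilde v(n))^2\big).$$

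A path whose three parts have losses $q_1,q_2,q_3$ then satisfies

$$q\ge\tfrac14q_1+\tfrac12q_2+\tfrac14q_3-10^{-4}\delta_l^2. \tag{3}$$

By (B) each $q_i$ is nonnegative. If some $q_i(\lambda)\ge\delta_l^2/25$, then (3) gives $q(\lambda)\ge\delta^2/25$.

Otherwise each part leaves through the number at which it entered. The three points of $\mathcal C_l$ supplied by (B) lie within $\delta_l/4$ of $\lambda$, so they are a single point $z$. Let $a,n,a'$ be the three numbers, and put $j=n-a$ and $j'=n-a'$. Apply the identity

$$\tfrac14(y-v)^2+\tfrac14(y-\tilde v)^2-\tfrac18(v-\tilde v)^2=\tfrac12\big(y-\tfrac{v+\tilde v}2\big)^2$$

at both links. This gives

$$q(\lambda)=\tfrac12(\lambda-z-j\delta-u(a))^2+\tfrac12(\lambda-z-j'\delta-u(a'))^2. \tag{4}$$

If $a'=a$, this is the second alternative in (B). If $a'\ne a$, the two centres in (4) are at least $0.98\delta$ apart, so $q(\lambda)\ge\delta^2/25$. This proves (B). The same identity, applied to the paths from (A), proves (A) at level $l+1$.

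Our network is $Q_m[0]$, with entry $0$ as source and exit $0$ as sink. The sizes satisfy $s_0=b$ and $s_{l+1}\le4s_l+2b^2$, which gives the stated bound. The label of a path is a convex combination of labels of level $0$, plus nonpositive link costs. With (A) and (B) this proves items 1 and 2.

Finally, let $q_\pi(\lambda)<\delta_l^2/50$. Repeated use of (3) finds a part of $\pi$ of level $l$ with loss less than $\delta_l^2/50+10^{-4}\sum_{i\ge l}\delta_i^2<\delta_l^2/25$. Item 3 follows from (B). ∎

### 4.2 Analytic Kernels on the Line

Item 3 lets a network test a digit of $\lambda$, since a path that asserts a wrong digit incurs a loss. We use such tests to deform the parabola.

**Lemma 2 (Perturbed parabola).** *Let $\varphi(s)=s^2+\psi(s)$, where $\psi$ is holomorphic on $|s|<6$ and $|\psi|\le e^{-17M}$. There is a network on $\mathbb R$ of size at most $e^{40M}$ such that:*

1. *every path has $|x|\le2$ and $\varphi(x)-\epsilon\le c\le3$;*
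2. *for every $s\in[-1,1]$, some path has $|x-s|+|c-\varphi(s)|\le\epsilon$.*

*Proof.* We use Lemma 1 with $b=2^{M-9}$ and $m=3M$. Then $\delta_l=2^{-lM}$ and $\delta_m\le\epsilon^2$. Divide the binary positions $1,\dots,3M^2$ into consecutive groups of $M$, and remove the first nine positions of each group. Call the remaining set $I$. With unrestricted digits, $\mathcal C_m$ consists of the numbers $z(S)=\sum_{i\in S}2^{-i}$ with $S\subseteq I$.

Let $\chi$ be holomorphic on $|\lambda|<2$ with $|\chi|\le\eta:=e^{-16M}$. In Steps 1–3 we construct a network with the following properties.

- (i) Every path has $|x|\le1/50$, $c\le1/50$, and $\ell_\pi\le\lambda^2+\chi+O(\epsilon^2)$ on $[-1,1]$.
- (ii) For each $z\in\mathcal C_m$, some $\ell_\pi$ is within $O(\epsilon^2)$ on $[-1,1]$ of the tangent of $\lambda^2+\chi$ at $z$.

*Step 1: expansion in bits.* Let $\tau_z(\lambda)=\chi(z)+\chi'(z)(\lambda-z)$. Define affine functions $\sigma_S$ by Möbius inversion of

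$$\tau_{z(S)}=\sum_{S'\subseteq S}\sigma_{S'}.$$

Thus $\sigma_S$ is the iterated difference of $z\mapsto\tau_z$ at $0$ with steps $2^{-i}$, $i\in S$. For $|z|,|\lambda|\le1$ we have $|\tau_z(\lambda)|\le3\eta$. Cauchy's estimate and $|S|!\le\prod_{i\in S}i$ give

$$|\sigma_S(\lambda)|\le3\eta\prod_{i\in S}2i\,2^{-i}\le3\eta\prod_{i\in S}2^{-i/2}, \tag{5}$$

where we used $i\ge10$.

Let $\mathcal S$ consist of the $S\subseteq I$ with $\sum_{i\in S}i\le12M^2$. Then

$$\#\mathcal S\le e^{12M}\prod_{i\ge1}(1+e^{-i/M})\le e^{13M},$$

$$\sum_{S\notin\mathcal S}|\sigma_S(\lambda)|\le3\eta\,2^{-3M^2}\prod_{i\ge1}(1+2^{-i/4})=O(\epsilon^2).$$

*Step 2: the network.* Consider the following procedure, which asks for bits and accumulates an affine function. It first adds $\sigma_\emptyset$. Then it performs one round for each $i\in I$. The round opens by asking for bit $i$, and remembers the answer. For each $S\in\mathcal S$ with $\max S=i$, it then asks anew for the other bits of $S$. It adds $\sigma_S$ if these answers and the opening answer are all $1$.

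Every run asks the same number $n\le e^{14M}$ of questions. Only the opening answer and a running conjunction need to be remembered. So the procedure is a directed acyclic graph with $O(e^{14M})$ edges. Its paths correspond to all sequences of answers, consistent or not.

Label an edge that adds $\sigma_S$ so that its line is $\sigma_S$. Replace an edge that gives an answer by the network of Lemma 1, with weight $1/n$ and with digits restricted by that one answer. Any other edge gets the label $(0,0)$. A path now has the line

$$\ell_\pi=\lambda^2-\frac1n\sum_{\nu=1}^nq_\nu+\sum_{S\text{ added}}\sigma_S, \tag{6}$$

where $q_\nu\ge0$ is the loss in the $\nu$th question.

Answering according to the bits of $z$, and using the label $(z,z^2)$ each time, gives (ii). The bounds on $x$ and $c$ follow from (5) and Lemma 1.

*Step 3: wrong answers do not help.* Fix a path and $\lambda\in[-1,1]$, and let $q_*=\max_\nu q_\nu(\lambda)$. If $q_*\ge1/50$, then (i) follows from (6), because $\chi$ and the last sum are $O(\eta)$.

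Otherwise let $l\le m$ be maximal with $q_*<\delta_l^2/50$. Call a bit *fine* if $i>lM$. For each question, Lemma 1 supplies a point of $\delta_l\mathbb Z$ within $\delta_l/4$ of $\lambda$. All these points are the same point $z=z(Z)$, where $Z$ contains no fine bit. Hence every answer about a bit that is not fine agrees with $Z$.

We sort the added sets by their number of fine bits. Ignoring the restriction to $\mathcal S$ changes the total by $O(\epsilon^2)$.

- The sets with no fine bit are the subsets of $Z$. They contribute $\tau_z(\lambda)=\chi(\lambda)+O(\eta\delta_l^2)$.
- The sets whose only fine bit is $i$ all belong to round $i$. Depending on its opening answer, they contribute either $0$ or $\tau_{z+2^{-i}}(\lambda)-\tau_z(\lambda)=O(\eta\delta_l^2)$. There are at most $3M^2$ rounds.
- By (5), the sets with two or more fine bits contribute at most $O(\eta)\big(\sum_{i\text{ fine}}2i\,2^{-i}\big)^2=O(M^4\eta\delta_l^2)$.

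Therefore

$$\ell_\pi(\lambda)\le\lambda^2+\chi(\lambda)-q_*/n+O(M^4\eta\delta_l^2)+O(\epsilon^2).$$

If $l=m$, the first error term is $O(\epsilon^2)$. If $l<m$, then $q_*/n\ge\delta_l^2/(50\cdot4^Me^{14M})$, which exceeds that error term. This proves (i).

*Step 4: Legendre transform and covering.* For $|\lambda|<4$, the contraction principle gives a unique solution $s(\lambda)$ of $\varphi'(s)=2\lambda$ in $|s|\le5$, holomorphic in $\lambda$. Put

$$H(\lambda)=2\lambda s(\lambda)-\varphi(s(\lambda))=\lambda^2+\chi(\lambda).$$

Then $\chi=-(s-\lambda)^2-\psi(s)$ is bounded by $\eta$. The tangent of $H$ at $\lambda$ is the line of the label $(s(\lambda),\varphi(s(\lambda)))$.

Every point of $\delta_m\mathbb Z\cap[-5/4,5/4]$ can be written as $z_0+z$ with $z\in\mathcal C_m$. Here $z_0$ collects the integer part and the bits outside $I$. It satisfies $|z_0|\le3/2$ and takes at most $4\cdot2^{27M}$ values.

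For each $z_0$, apply Steps 1–3 to $\chi(z_0+\cdot)$. Replace each edge label $(x,c)$ by $(x,c+2z_0x)$, and append an edge $(z_0,z_0^2)$. This replaces every loss $q(\lambda)$ by $q(\lambda-z_0)$. Put the resulting networks in parallel. The total size is $O(2^{27M}e^{14M}2^{8M})\le e^{40M}$.

Every path has $|x|\le2$ and $c\le3$. Take $\lambda=\varphi'(x)/2$, which is within distance $1$ of the relevant $z_0$. Then (i) reads

$$2\lambda x-c\le H(\lambda)+O(\epsilon^2)=2\lambda x-\varphi(x)+O(\epsilon^2),$$

which proves item 1. For item 2, round $\varphi'(s)/2$ to $\delta_m\mathbb Z$ and use (ii). ∎

### 4.3 Convex Kernels on a Lie Group

We next write a kernel on a group as a product of one-dimensional kernels. Their shapes are chosen to cancel the commutator errors up to order $2M$.

**Lemma 3 (Local decomposition).** *Identify the Lie algebra of a Lie group $G$ with $\mathbb R^D$. Let $f$ be holomorphic on $|\xi|<1/\Lambda$, and suppose*

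$$|f|\le\Lambda,\qquad \operatorname{Hess}f(0)\ge\Lambda^{-1}\mathrm{Id},\qquad |[X,Y]|\le\Lambda|X||Y|. \tag{7}$$

*There is a constant $A=A(D,\Lambda)$ with the following property. If $M$ is large in terms of $D$ and $\Lambda$, and*

$$|df_0([X,Y])|\le e^{-AM}|X||Y|, \tag{8}$$

*then there is a network of size at most $e^{41M}$ such that:*

1. *every path has a label $(\exp\xi,c)$ with $|\xi|<1/\Lambda$ and $c\ge f(\xi)-\epsilon$;*
2. *for every real $\xi_0$ with $|\xi_0|\le e^{-AM}$, some path has $|\xi-\xi_0|\le\epsilon$ and $c\le f(\xi_0)+\epsilon$.*

*Proof.* Put $R=e^M$, $N=2M$ and $\eta=e^{-(A-5)M}$. The letter $K$ denotes quantities $e^{O(M)}$ whose implied constants do not depend on $A$. Finitely many of them occur. We take $A$ so large that $K\sqrt\eta\le e^{-17M}$ for all of them.

*Step 1: rescaling.* After a bounded linear change of coordinates, $\operatorname{Hess}f(0)=2\,\mathrm{Id}$. Multiply the basis by $\rho=\eta e^{-4M}$, and replace $f$ by $(f(\rho\xi)-f(0))/\rho^2$. By (7) and (8) we now have

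$$f(\xi)=p(\xi)+\xi\cdot\xi+O(\eta)\quad(|\xi|<3R),$$

$$|[X,Y]|+|p([X,Y])|\le\eta|X||Y|, \tag{9}$$

where $p$ is linear. The form $p$ itself may be large.

*Step 2: directions.* For each nonzero multi-index $\gamma\in\mathbb N^D$ of order at most $N$, take the vector $\gamma/N$ with weight $\frac12(N+1)^{-D}$. The weighted sum of their tensor squares is at most $\frac12\mathrm{Id}$. Add $D$ eigenvectors of the difference with $\mathrm{Id}$, suitably weighted. We obtain $n=M^{O(1)}$ vectors $Y_i$ of $\ell^1$-norm at most $1$, and weights $\omega_i\ge M^{-O(1)}$, with

$$\sum_i\omega_iY_iY_i^{\mathsf T}=\mathrm{Id},\qquad\sum_i\omega_i=O(1).$$

For a multi-index $a$ of order $j\in[1,N]$, polarization gives

$$\xi^a=\frac{N^j}{j!}\sum_{0\ne\gamma\le a}(-1)^{j-\gamma_1-\dots-\gamma_D}\binom a\gamma\Big(\frac\gamma N\cdot\xi\Big)^j.$$

The absolute values of the coefficients sum to at most $(2e)^N$.

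For a real polynomial $P=\sum P_a\xi^a$ of degree at most $N$, write $\|P\|=\sum|P_a|R^{a_1+\dots+a_D}$. Polarization provides polynomials $\psi_i$, linear in $P$, such that

$$\sum_i\omega_i\psi_i(Y_i\cdot\xi)=P(\xi),\qquad|\psi_i(s)|\le K\|P\|\quad(|s|\le8R).$$

We consider only $P$ with $\|P\|\le\sqrt\eta$.

*Step 3: the product.* For $s=(s_1,\dots,s_n)$ define

$$\exp\Phi(s)=\exp(\omega_1s_1Y_1)\cdots\exp(\omega_ns_nY_n),$$

$$c_P(s)=\sum_i\omega_i\big(p(Y_i)s_i+s_i^2+\psi_i(s_i)\big).$$

By (9) the Baker–Campbell–Hausdorff series converges for $|s|<8R$. It gives $\Phi(s)=\sum\omega_is_iY_i+E(s)$. Every term of $E$ is a bracket, so $|E|+|p(E)|\le K\eta$.

Write $s_i=Y_i\cdot\xi'+y_i$, where $\xi'=\sum\omega_is_iY_i$. Then $y$ lies in the subspace $\sum\omega_iy_iY_i=0$, and

$$\sum\omega_is_i^2=\xi'\cdot\xi'+\sum\omega_iy_i^2.$$

For $|\xi|,|y|<3R$, the contraction principle solves $\Phi(s)=\xi$ holomorphically, with $\xi'=\xi+O(K\eta)$. In the coordinates $(\xi,y)$ we obtain

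$$c_P(s)-f(\Phi(s))=\sum_i\omega_iy_i^2+h_P(\xi,y), \tag{10}$$

where $h_P$ is holomorphic, $|h_P|\le K\sqrt\eta$, and $h_P(\xi,0)=P(\xi)+O(K\eta)$.

By Cauchy's estimates and another contraction, (10) has a unique critical point $y_*(\xi)$ in $|y|\le R$. It satisfies $|y_*|\le K\sqrt\eta$, and is holomorphic in $\xi$ and continuous in $P$. For real $\xi$, expression (10) is strictly convex in real $y$ with $|y|\le R$, so $y_*$ is its minimizer there. The critical value satisfies

$$F_P(\xi)=P(\xi)+O(K\eta)\qquad(|\xi|<3R).$$

*Step 4: the choice of $P$.* Send $P$ to the Taylor polynomial of degree $N$ of $P-F_P$. By Cauchy's estimates the image has norm at most $K\eta\le\sqrt\eta$. Brouwer's theorem gives a fixed point $P$, for which $F_P$ vanishes to order $N$ at $0$. Since $|F_P|\le1$ on $|\xi|<3R$, the Schwarz lemma gives

$$|F_P(\xi)|\le(|\xi|/R)^{2M}\le\epsilon\qquad\text{for }|\xi|=O(1). \tag{11}$$

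*Step 5: the network.* Apply Lemma 2 to each $s^2+\psi_i(s)$. In the $i$th network replace each edge label $(x,c)$ by

$$\big(\exp(\omega_ixY_i),\ \omega_i(p(Y_i)x+c)\big).$$

Put these $n$ networks in series.

Every path has shift $\exp\Phi(s)$ with $|s|\le2$, and cost at least $c_P(s)-O(\epsilon)$. By (10) and (11) this is at least $f(\Phi(s))-O(\epsilon)$.

If $|\xi_0|\le1/2$, the point with coordinates $(\xi_0,y_*(\xi_0))$ satisfies $|s|\le1$. Lemma 2 approximates each of its components. Both $\Phi$ and the left side of (10) are $O(1)$-Lipschitz on $|s|\le2$. So we obtain a path with $|\xi-\xi_0|=O(\epsilon)$ and $c\le f(\xi)+O(\epsilon)$.

To undo Step 1, multiply all costs by $\rho^2$ and append an edge $(\mathbf p_0,f(0))$. All errors become $O(\rho\epsilon)\le\epsilon$. ∎

## 5 Main Theorem and Analysis

**Theorem 1 (Cost of exact erosion).** *Let $\alpha>1$ and $T\ge1$. There are $c,C,\varepsilon_0>0$, depending only on $\alpha$ and $T$, such that the following holds on $\mathbb M_2$. Let the metric parameters be arbitrary, with $w_2=\infty$ allowed, and let $0<t\le Tw_3$ and $0<\varepsilon<\varepsilon_0$.*

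- *There is an $\varepsilon$-accurate network for $k_t$ of size at most $\exp\big(C\sqrt{\log(1/\varepsilon)}\big)$.*
- *Every $\varepsilon$-accurate network has size at least $\exp\big(c\sqrt{\log(1/\varepsilon)}\big)$.*
- *Every $\varepsilon$-accurate series-parallel network has size at least $c\,\varepsilon^{-1/2}$.*

The ratio $t/w_3$ is the angle through which a curve of length $t$ can turn. No restriction is placed on $w_1$ or $\zeta$.

**Theorem 2 (Other Lie groups).** *The upper bound holds for every left-invariant Riemannian metric on a connected Lie group $G$, with constants depending on $\alpha$, $t$ and the metric. Both lower bounds hold if $G$ has a nontrivial continuous homomorphism to the circle.*

*Proof of Theorems 1 and 2.* The upper bounds are shown in Section 5.2 and the lower bounds in Section 5.3. ∎

From now on $t=1$, so that $w_3\ge1/T$.

### 5.1 Short Geodesic Arcs

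The kernel $k_1$ need not be smooth or convex, so Lemma 3 does not apply to it directly. It does apply near the end of a short geodesic arc, in coordinates adapted to the metric.

For the upper bound we work on the universal cover of $SE(2)$. This is harmless: lifting preserves the Lipschitz constant and commutes with erosion, and a network on the cover projects to one on $SE(2)$.

For a scale $0<s\le1$ define

$$\mu_s=\max\Big(\frac s{w_2},\frac{s^2}{w_1w_3}\Big),\qquad E^s_1=\frac s{w_1}\mathcal A_1,\quad E^s_2=\mu_s\mathcal A_2,\quad E^s_3=\frac s{w_3}\mathcal A_3.$$

Omitting the index $s$, we have $[E_3,E_1]=aE_2$ and $[E_3,E_2]=-\kappa E_1$. The metric $d/s$ has the orthonormal frame $E_1,\nu E_2,E_3$. Here

$$a=\frac{s^2}{w_1w_3\mu_s},\qquad\nu=\frac s{w_2\mu_s},\qquad\kappa=\frac{w_1\mu_s}{w_3}.$$

These parameters stay in a compact set for all anisotropies, because

$$\max(a,\nu)=1,\qquad0\le\kappa\le T^2s.$$

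For a covector $h$ with components $h_i=h(E_i)$, put $\|h\|^2=h_1^2+\nu^2h_2^2+h_3^2$. Let $\operatorname{Exp}h$ be the endpoint at time $1$ of the geodesic of $d/s$ with initial covector $h$. Near a given $h^0$ we define $f$ by

$$f(\xi)=\|h\|^\beta/\beta,\qquad\text{where }\operatorname{Exp}h=(\operatorname{Exp}h^0)\exp\xi. \tag{12}$$

**Lemma 4 (Uniform geometry).** *There are constants $C_0,\Lambda$, depending only on $\alpha$ and $T$, such that the following holds in the basis $E^s$ for all $0<s\le1$.*

1. *If $|\xi|\le1/C_0$, then $d(\exp\xi)\le C_0s|\xi|^{1/2}$.*
2. *Along a minimizing geodesic of $d/s$ on $[0,1]$ with $1/2\le\|h\|\le1$, we have $|h_2|\le C_0$.*
3. *Suppose $1/2\le\|h^0\|\le1$, $|h^0_2|\le C_0$ and $\kappa+|ah^0_2|\le1/\Lambda$. Then (12) defines a holomorphic function on $|\xi|<1/\Lambda$ that satisfies (7), and*
$$|df_0([X,Y])|\le\Lambda(\kappa+|ah_2^0|)\,|X||Y|.$$
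*Relation (12) holds for all $h$ in a neighbourhood of $h^0$ of uniform size.*

*Proof.* See Appendix A. ∎

### 5.2 The Upper Bound

Take $A$ from Lemma 3, and put $n=\lceil e^{(A+1)M}\rceil$. Fix a dyadic $r\in[\epsilon,1]$ and put $s=r/n$. We first build a network for the shell $r/2\le d(g)\le r$.

**The arcs.** Parametrize a minimizing geodesic to such a $g$ on $[0,r]$ with constant speed, and let $\lambda$ be its covector. Cut it into $n$ equal arcs, so that $g=g_1\cdots g_n$. Each arc, reparametrized on $[0,1]$, is a geodesic of $d/s$ with covector $h^s=\lambda/s$. It satisfies $\|h^s\|=d(g)/r$ and

$$h_2^s=\frac{\mu_s}s\lambda(\mathcal A_2),\qquad a_sh_2^s=\frac{s\,\lambda(\mathcal A_2)}{w_1w_3}.$$

The ratio $\mu_s/s$ is nondecreasing in $s$. Hence item 2 of Lemma 4, applied at scale $r$, gives

$$|h^s_2|\le C_0,\qquad\kappa_s+|a_sh_2^s|\le(T^2+C_0)/n.$$

By item 3, both hypotheses of Lemma 3 hold at the initial covector of every such arc.

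**One step.** These initial covectors, over all $g$ in the shell, form a bounded subset of $\mathbb R^3$. Choose in it an $e^{-(A+1)M}$-net with $e^{O(M)}$ points. For each net point $h^0$, take the edge $(\operatorname{Exp}h^0,0)$ followed by the network of Lemma 3 for (12). Put these networks in parallel.

The number $\|h\|$ in (12) is the $d/s$-length of an actual curve to $\operatorname{Exp}h$. So every path, with label $(\tilde g,c)$, satisfies

$$c\ge\frac1\beta\Big(\frac{d(\tilde g)}s\Big)^\beta-\epsilon. \tag{13}$$

Moreover, for each arc $g_i$ there is a path with

$$\tilde g_i=g_i\exp z_i,\qquad|z_i|=O(\epsilon),\qquad c\le\frac1\beta\Big(\frac{d(g)}r\Big)^\beta+\epsilon. \tag{14}$$

**The shell.** Put $n$ copies of the one-step network in series, and multiply all costs by $r^\beta/n$. By (13), Jensen's inequality and the triangle inequality, every path satisfies

$$c(\pi)\ge\frac1n\sum_i\frac{(n\,d(\tilde g_i))^\beta}\beta-\epsilon\ge k_1(g(\pi))-\epsilon.$$

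For $g$ in the shell, concatenate the paths (14). The cost is at most $k_1(g)+\epsilon$, and

$$g^{-1}g(\pi)=\prod_{i=1}^n\exp\big(\operatorname{Ad}(g_{i+1}\cdots g_n)^{-1}z_i\big).$$

Each $E_j^s$ is a multiple of $E^r_j$ by a factor at most $1$, so $|z_i|=O(\epsilon)$ also in the basis $E^r$. In that basis the structure constants are bounded. So is the velocity of the whole geodesic, parametrized on $[0,1]$. The adjoint maps are therefore bounded, and $g^{-1}g(\pi)=\exp O(n\epsilon)$. Item 1 of Lemma 4 gives

$$d(g,g(\pi))=O(\sqrt{n\epsilon}).$$

**All shells.** Put the $O(M^2)$ shell networks in parallel. Add one edge $(\mathbf p_0,0)$, which serves all $g$ with $d(g)\le\epsilon$. By Proposition 1 the result is $e^{-M^2/3}$-accurate, and its size is $e^{O(M)}$. The choice $M=\lceil\sqrt{3\log(1/\varepsilon)}\rceil$ proves the upper bound in Theorem 1.

For Theorem 2, let $E^s$ be $s$ times an orthonormal basis. In exponential coordinates for this basis, the group law and $\operatorname{Exp}$ are analytic in $s$ at $s=0$. There they reduce to addition and the identity map. So $f(\xi)=\|h^0+\xi\|^\beta/\beta$ at $s=0$, which has a positive definite Hessian.

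By compactness, (7) holds uniformly for small $s$ and $1/2\le\|h^0\|\le1$. Brackets are $O(s)$, which gives (8). Item 1 of Lemma 4 is immediate, and the covectors are bounded. The construction above now applies without change. ∎

### 5.3 The Lower Bounds

On $\mathbb M_2$ put $\vartheta=w_3\theta$ and $a_0=1/T$. Then $\vartheta$ is a homomorphism onto a circle of length at least $4a_0$, and

$$\min\{d(g):\vartheta(g)=y\}=|y|,$$

where $|y|$ is the distance to $0$ on the circle. In Theorem 2 the same holds for some $a_0\le1$, once the circle is rescaled so that the differential of the homomorphism has norm one. We use nothing else.

Let an $\varepsilon$-accurate network of size $S$ be given, and write $\vartheta(\pi)=\vartheta(g(\pi))$.

**Test inputs.** The input $U=|\vartheta-\vartheta(\pi)|$ shows that every path satisfies

$$c(\pi)\ge\min_y\big\{|y|^\beta/\beta+|y-\vartheta(\pi)|\big\}-\varepsilon\ge\min(|\vartheta(\pi)|,1)^\beta/\beta-\varepsilon. \tag{15}$$

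Let $V$ be a $1$-Lipschitz function on the circle with $V(y)=y$ for $|y|\le a_0$, and with $|V(y)|\le\min(|y|,1)$. Fix $\lambda_0>0$ such that $\lambda_0^{\alpha-1}\le a_0$ and $6\lambda_0<(a_0/2)^\beta/\beta$. Assume $\varepsilon\le\lambda_0$.

For $\lambda\in[\lambda_0/2,\lambda_0]$, the exact erosion of $\lambda V\circ\vartheta$ at $\mathbf p_0$ equals $-\lambda^\alpha/\alpha$. Let $\pi_\lambda$ be an optimal path for this input. Then $c(\pi_\lambda)\le\lambda_0+\varepsilon$. By (15), every path of cost at most $2\lambda_0+3\varepsilon$ has $|\vartheta(\pi)|<a_0/2$, so it ends where $V$ is linear.

**Many angles are needed.** Suppose $\vartheta(\pi_\lambda)=\vartheta(\pi_{\lambda'})=y$. By optimality the two paths have the same cost $c$. The affine function $\mu\mapsto c+\mu y$ is at most $-\mu^\alpha/\alpha+\varepsilon$ at $\lambda$ and $\lambda'$. At their midpoint it is at least $-\mu^\alpha/\alpha-\varepsilon$. Uniform concavity gives $|\lambda-\lambda'|=O(\sqrt\varepsilon)$. So the number $N$ of distinct values $\vartheta(\pi_\lambda)$ satisfies

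$$N\ge c_1\varepsilon^{-1/2}, \tag{16}$$

where $c_1>0$ depends only on $\alpha$ and $a_0$.

**Angles do not recur.** Let $\lambda<\lambda'$, and suppose that $\pi_\lambda$ and $\pi_{\lambda'}$ both pass from a vertex $u$ to a vertex $v$. Let these segments have $\vartheta$-values $y,y'$ and costs $c,c'$.

Exchange the segments. The two new paths have total cost at most $2\lambda_0+2\varepsilon$, and each costs at least $-\varepsilon$. So both end where $V$ is linear, and $y'-y$ has a representative $\Delta\in(-a_0,a_0)$. Optimality gives

$$c'-c+\lambda\Delta\ge0\ge c'-c+\lambda'\Delta,$$

and hence $\Delta\le0$. Consequently, as $\lambda$ increases, the $\vartheta$-value of the segment from $u$ to $v$ never returns to a value it has left.

**Counting.** Let $N_j$ be the maximum, over $u$ and $v$, of the number of values taken by such segments with at most $2^j$ edges. Then $N_0\le S$.

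A segment with at most $2^{j+1}$ edges splits, at one of at most $S+1$ vertices, into two segments with at most $2^j$ edges. For a fixed splitting vertex, each half changes its value at most $N_j-1$ times as $\lambda$ increases. Thus $N_{j+1}\le2(S+1)N_j$. Paths have at most $S$ edges, so

$$N\le(2S+2)^{\log_2S+2}.$$

With (16) this proves the general lower bound.

In a series-parallel network, the number of values used in each constituent network is at most its size. This is clear for an edge, and it is preserved by parallel composition. It is preserved by series composition because values do not recur. Hence $N\le S$, and (16) proves the remaining claim. ∎

### 5.4 Grids and Discs

**Corollary 1 (Erosion on a grid).** *Fix $\alpha,w_1,w_3,t$, and consider the Cartesian grid in $(x,y,\theta)$ with a small spacing $h$ that divides $2\pi$. For every $w_2\in[w_1,\infty]$ there is a scheme with $\exp(C\sqrt{\log(1/h)})$ look-ups, additions and comparisons per grid point that computes $k_t\mathbin\square U$ with error at most*

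$$h\exp\big(C\sqrt{\log(1/h)}\big).$$

*This holds for every $U$ that is $1$-Lipschitz for the spatially isotropic metric $(w_1,w_1,w_3)$. The constant $C$ does not depend on $w_2$.*

*Proof.* Such a $U$ is also $1$-Lipschitz for $d$. Take the network of Section 5.2 with $\varepsilon=h$, and let $S$ be its size. By construction each edge has a spatial shift of length $O(1)$. In (2), round $\mathbf pg$ to the nearest grid point. Along any path this changes the final angle by $O(Sh)$ and the final position by $O(S^2h)$. The output therefore changes by $O(S^2h)$. ∎

**Corollary 2 (Decomposition of the disc).** *Consider networks on $\mathbb R^2$ with zero costs whose structuring element $\{g(\pi)\}$ is within Hausdorff distance $\varepsilon$ of the unit disc. Their least size is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$.*

*Proof.* Let $\rho=e^{-9M}$. The function $\varphi(s)=2\rho^{-2}(1-\sqrt{1-\rho^2s^2})$ satisfies the hypothesis of Lemma 2. Read each label $(x,c)$ as the planar shift $(\rho x,\rho^2c/2)$, and append the shift $(0,-1)$. All paths end within $\epsilon$ of the disc, and their endpoints approximate a boundary arc of length at least $\rho$.

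Take $O(1/\rho)$ rotated copies in parallel to cover the circle. The unit disc is the Minkowski sum of two circles of radius $1/2$. So two half-size copies of this network, in series, give the upper bound.

Conversely, the convex hull of the structuring element needs at least a multiple of $\varepsilon^{-1/2}$ vertices. The vertices of its upper and lower boundaries are the linear pieces of two parametric shortest path problems. By Gusfield's bound [11, 14], a network of size $S$ gives at most $S^{O(\log S)}$ of them. ∎

## 6 Conclusion

We have determined the cost of the exact erosions and dilations of a PDE-G-CNN on $\mathbb M_2$, up to a constant in the exponent. It grows more slowly than any power of $1/\varepsilon$, and the bound is the same for isotropic, strongly anisotropic and sub-Riemannian metrics. A better distance formula alone cannot give this saving, since sampled kernels and their cascades obey the lower bound $\varepsilon^{-1/2}$. The channels must share intermediate results.

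The result is asymptotic. Our constants are large, and we make no claim about speed at the kernel sizes now used in training. The lower bounds concern the networks of Definition 1, and not algorithms that subtract channels or branch on the data. We leave open the extension to sub-Riemannian structures with abnormal minimizers, and the lower bound on groups such as $SO(3)$.

## Appendix A Proof of Lemma 4

Use the coordinates $g=\exp(y_1E_1+y_2E_2)\exp(y_3E_3)$, and put $B=\begin{pmatrix}0&-\kappa\\a&0\end{pmatrix}$. The group is $\mathbb R^2\rtimes\mathbb R$, where $y_3$ acts by $e^{y_3B}$. Hamilton's equations are

$$\dot h_1=ah_2h_3,\qquad\dot h_2=-\kappa h_1h_3,\qquad\dot h_3=-(a-\kappa\nu^2)h_1h_2,$$

$$(\dot y_1,\dot y_2)^{\mathsf T}=e^{y_3B}(h_1,\nu^2h_2)^{\mathsf T},\qquad\dot y_3=h_3.$$

The group law and $\operatorname{Exp}$ are jointly analytic in their arguments and in $(a,\kappa,\nu)$, including at vanishing parameters. Lengths below refer to $d/s$.

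*Item 1.* It suffices to reach $\exp(zE_2)$ with length $O(\sqrt{|z|})$ for small $z$. This is immediate if $\nu=1$. If $a=1$, then

$$\exp(\sigma E_3)\exp(xE_1)\exp(-\sigma E_3)=\exp\Big(x\cos(\sqrt\kappa\sigma)E_1+x\frac{\sin(\sqrt\kappa\sigma)}{\sqrt\kappa}E_2\Big).$$

Take $\sigma=\sqrt{|z|}$, and choose $x=O(\sqrt{|z|})$ so that the second coefficient is $z$. Then cancel the first coefficient by moving along $E_1$.

*Item 2.* Suppose $|h_2|$ takes a large value $Z$. Since $|\dot h_2|\le T^2$, we have $Z/2\le|h_2|\le2Z$ on $[0,1]$. Also $\nu\le1/Z$, so $a=1$. Hence

$$h_3=\frac{\dot h_1}{h_2},\qquad h_1=-\frac{\dot h_3}{(1-\kappa\nu^2)h_2},\qquad\nu^2h_2=O(1/Z).$$

Integration by parts shows that the integrals of $h_1$ and $h_3$ over any subinterval are $O(1/Z)$. So $e^{y_3B}=\mathrm{Id}+O(1/Z)$ throughout, and $y(1)=O(1/Z)$. By item 1 the endpoint is at distance $O(Z^{-1/2})$. That distance is at least $1/2$, so $Z$ is bounded.

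*Item 3.* Consider first the compact set of parameters given by

$$\kappa=0,\quad ah_2^0=0,\quad\max(a,\nu)=1,\quad|h_2^0|\le C_0,\quad\tfrac12\le\|h^0\|\le1.$$

We show that on this set $\operatorname{Exp}$ is a local diffeomorphism at $h^0$, and that $\operatorname{Hess}f(0)$ is positive definite.

If $a=0$, then $\nu=1$, the group is abelian, and $f(\xi)=\|h^0+\xi\|^\beta/\beta$. Both claims hold.

If $a>0$, then $h_2^0=0$ and the group is the Heisenberg group. In exponential coordinates $x$ the equations become

$$\dot x_1=h_1,\qquad\dot x_3=h_3,\qquad\dot x_2=\nu^2h_2+\tfrac a2(x_3h_1-x_1h_3).$$

The pair $(h_1,h_3)$ rotates with constant angular speed $ah_2$. Put $v=h_1^2+h_3^2$ and $m=\nu^2+a^2v/12$, so that $m\ge1/48$ at $h^0$. In terms of the initial covector, the endpoint satisfies

$$(x_1,x_3)=(h_1,h_3)+O(h_2),\qquad x_2=mh_2+O(h_2^3),$$

$$x_1^2+x_3^2=v\Big(1-\frac{a^2h_2^2}{12}\Big)+O(h_2^4).$$

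Thus $d\operatorname{Exp}$ has determinant $m$ at $h^0$, and

$$\|h\|^2=x_1^2+x_3^2+x_2^2/m+O(x_2^4).$$

At $x^0=\operatorname{Exp}h^0$, the function $\|h\|^\beta$ therefore agrees to second order with the $\beta$th power of a Euclidean norm. Since $\beta>1$ and $x^0\neq0$, its Hessian is positive definite. The change of variables $x=x^0+\xi+\frac12[x^0,\xi]$ is affine and invertible, so $\operatorname{Hess}f(0)$ is positive definite as well.

The analytic inverse function theorem with parameters, together with compactness, now gives a uniform domain for (12) and the bounds (7) on a neighbourhood of this parameter set. For large $\Lambda$, that neighbourhood contains all parameters allowed in item 3.

Finally, the first variation formula gives $df_0=\|h^0\|^{\beta-2}h(1)$, where $h(1)$ is the terminal covector. Its values on the two nonzero brackets are $ah_2(1)=ah_2^0+O(\kappa)$ and $-\kappa h_1(1)$. This gives the stated bound on $df_0([X,Y])$. ∎

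## References

[1] Smets, B.M.N., Portegies, J., Bekkers, E.J., Duits, R.: PDE-based group equivariant convolutional neural networks. J. Math. Imaging Vis. **65**, 209–239 (2023)

[2] Bellaard, G., Bon, D.L.J., Pai, G., Smets, B.M.N., Duits, R.: Analysis of (sub-)Riemannian PDE-G-CNNs. J. Math. Imaging Vis. **65**, 819–843 (2023). arXiv:2210.00935

[3] Bellaard, G., Smets, B.M.N.: Roto-translation invariant metrics on position-orientation space. arXiv:2504.03309 (2025)

[4] Duits, R., Sherry, F.M., Vis, L., Zavala Mondragón, L.A.: Multi-scale roto-translational total variation. arXiv:2612.05485 (2026)

[5] Sachkov, Y.L.: Cut locus and optimal synthesis in the sub-Riemannian problem on the group of motions of a plane. ESAIM Control Optim. Calc. Var. **17**, 293–321 (2011)

[6] Duits, R., Meesters, S.P.L., Mirebeau, J.-M., Portegies, J.M.: Optimal paths for variants of the 2D and 3D Reeds–Shepp car with applications in image analysis. J. Math. Imaging Vis. **60**, 816–848 (2018)

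[7] Zhuang, X., Haralick, R.M.: Morphological structuring element decomposition. Comput. Vis. Graph. Image Process. **35**, 370–382 (1986)

[8] Adams, R.: Radial decomposition of discs and spheres. CVGIP: Graph. Models Image Process. **55**, 325–332 (1993)

[9] Urbach, E.R., Wilkinson, M.H.F.: Efficient 2-D grayscale morphological transformations with arbitrary flat structuring elements. IEEE Trans. Image Process. **17**, 1–8 (2008)

[10] Felzenszwalb, P.F., Huttenlocher, D.P.: Distance transforms of sampled functions. Theory Comput. **8**, 415–428 (2012)

[11] Gusfield, D.: Sensitivity analysis for combinatorial optimization. PhD thesis, University of California, Berkeley (1980)

[12] Carstensen, P.J.: The complexity of some problems in parametric linear and combinatorial programming. PhD thesis, University of Michigan (1983)

[13] Mulmuley, K., Shah, P.: A lower bound for the shortest path problem. J. Comput. Syst. Sci. **63**, 253–267 (2001)

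[14] Gajjar, K., Radhakrishnan, J.: Parametric shortest paths in planar graphs. In: FOCS (2019). arXiv:1811.05115

[15] Correa, J., Harks, T., Kreuzen, V.J.C., Matuschke, J.: Fare evasion in transit networks. Oper. Res. **65**, 165–183 (2017)

[16] Irwin, J.: A multi-kick factorization algorithm for nonlinear maps. Report SSC-228 (1989)

[17] Agrachev, A., Barilari, D., Boscain, U.: A Comprehensive Introduction to Sub-Riemannian Geometry. Cambridge University Press (2019)
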